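Claude

*Autonomous unpublished manuscript*

UDC 62–506.1

CYBERNETICS AND CONTROL THEORY

# THE DIMENSION OF CONTINUOUS FINITELY CONVERGENT ALGORITHMS AND THE SIZE OF THE BRAIN OF AN ADAPTIVE SYSTEM

**Abstract.** We consider deterministic algorithms that keep $N$ exact real numbers and change them by a continuous law whenever a goal inequality is violated. A violation reveals a direction toward the ideal control, with a known margin $\varepsilon$. For every compact class of ideal controls on a cube, the least number of corrections possible with unlimited memory is attained, up to a factor 2, with $N$ linear in the numbers of sensors and controls. For $d\ge1$ sensors and one control, the least $N$ that serves all classes up to a bounded factor is exactly $d$. For differentiable convex 1-Lipschitz inequalities in the unit ball of $\mathbb R^n$, $n\ge 2$, $5n$ numbers suffice for $5n\ln(2/\varepsilon)$ corrections. For Lipschitz ideal controls and a state frozen during long games, a sharp exponential trade-off holds instead. No bound on precision or computation is claimed.

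**1°.** We study the following scheme. It contains convex goal inequalities and the robots constructed by Yakubovich [1] (see 2° and 4°). Let $Q=[0,1]^d$ be the set of sensor values, $B$ the unit ball of $\mathbb R^q$, and $S$ its boundary.\* Here $d\ge0$, $q\ge1$, $d+q\ge2$. A nonempty compact set $\mathfrak F\subset C(Q,B)$ and a number $\varepsilon>0$ are given. The ideal control $V\in\mathfrak F$ is unknown.

At the instant $t$ the robot sees $\sigma_t\in Q$ and chooses $v_t\in B$. If the goal inequality is violated, it receives a vector $c_t\in S$ such that

$$(c_t,\,V(\sigma_t)-v_t)\ge\varepsilon. \tag{1}$$

We call $\omega_t=(\sigma_t,c_t)$ a **report**. A **continuous brain of dimension $N$** consists of an initial tactic $\tau_0\in\mathbb R^N$ and continuous maps $G:\mathbb R^N\times Q\to B$, $F:\mathbb R^N\times Q\times S\to\mathbb R^N$. It acts by the rule

$$v_t=G(\tau_t,\sigma_t),\qquad \tau_{t+1}=\begin{cases}\tau_t&\text{if the inequality holds,}\\ F(\tau_t,\omega_t)&\text{if it is violated.}\end{cases} \tag{2}$$

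As in [1], instants without a violation are deleted. The **number of corrections** is the supremum of the lengths of report sequences that satisfy (1) with one $V\in\mathfrak F$. Let $r_N$ be its least value over all such brains. Let $r_\infty$ be its least value over all deterministic rules that choose $v_t$ from $\sigma_t$ and all earlier reports. Then $r_\infty\le r_{N+1}\le r_N$. Trying in turn the elements of a finite $\varepsilon/2$-net of $\mathfrak F$ shows that $r_\infty<\infty$.

The problem is to find how large $N$ must be for $r_N$ to be close to $r_\infty$. Without continuity it is trivial, since the whole past can be written in the digits of one number. A continuous law cannot even round a report off: a continuous map from a connected set to a finite set is constant.

The gradient algorithms of [1, 2] for inequalities in $\mathbb R^n$ keep $n$ numbers and make $O(\varepsilon^{-2})$ corrections. The ellipsoid method [3] keeps about $n^2/2$ numbers and makes $O(n^2\ln(1/\varepsilon))$ corrections. The method of centres of gravity [4] makes $O(n\ln(1/\varepsilon))$, which is optimal for small $\varepsilon$, but retains the earlier cuts. For robots, the dimension of the brain is chosen in [1] from the Kolmogorov widths of the class of ideal controls. For Lipschitz functions this gives $N$ of order $\varepsilon^{-d}$.

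Later results show that a large memory is necessary in other senses. Exact recursive ridge regression needs a continuous state of quadratic dimension [5]. When memory is counted in bits, fast convex optimization needs superlinear memory [6]. Deterministic solution of convex inequalities with $n^{2-\delta}$ bits needs a power of $1/\varepsilon$ steps when $e^{-n^{o(1)}}\le\varepsilon\le n^{-1/2}$ [7]; see [8] for smaller $\varepsilon$.

We show that the necessary *dimension* depends neither on the class nor on the accuracy. For $q=1$, let $\varkappa(N)$ be the supremum of $r_N/r_\infty$ over all $\mathfrak F$ and $\varepsilon$ with $r_\infty>0$. Theorems 1 and 3 give

$$\varkappa(N)=\infty\quad(N<d),\qquad \varkappa(d)\le1+\lceil\log_2(d+1)\rceil,$$

$$1+\frac d{N+d}\le\varkappa(N)\le1+\frac{6d}N\quad(N\ge3d).$$

Theorems 2 and 4 concern convex inequalities. Theorem 5 shows, for the Lipschitz class, when the dimension prescribed by the widths is really needed.

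The closest earlier construction is that of Krieg, Novak and Ullrich [9]. They approximate a vector of $\mathbb R^m$ from about $\log_2m$ continuous measurements, by colouring a partition and bisecting the set of colours; see [10] for a lower bound. Their vector is measured repeatedly, and each measurement is chosen by a discontinuous rule. Here each report is seen once, and both $F$ and $G$ are continuous. Lemma 1 combines such a halving of colours with the idea of the Federer–Fleming projection onto a skeleton [11]. The lower bounds use classical dimension theory [12], the Borsuk–Ulam theorem as in the theory of nonlinear widths [13], and Gromov's work on waists [14].

\* Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the maximum norm on $Q$, and $a_+=\max(a,0)$, taken coordinatewise for vectors. A polyhedron is a compact subset of a Euclidean space homeomorphic to a finite simplicial complex.

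**2°.** We begin with the general upper estimate.

**Theorem 1.** *Put $D=d+q-1$. For every compact $\mathfrak F\subset C(Q,B)$ and every $\varepsilon>0$:*

*(a) if $L\ge1$ is an integer and $N\ge3LD+2q-3$, then $r_N\le(1+1/L)\,r_\infty$;*

*(b) if $N\ge d+3q-2$, or if $q=1$ and $N\ge d$, then $r_N\le(1+\lceil\log_2(d+q)\rceil)\,r_\infty$.*

The brain will record reports, each of which raises the dimension of its set of possible states by $D$. From time to time it spends one correction on a control that depends only on its state. The resulting report rules out the states at which a continuous reduction of dimension would break down. In the next two lemmas $B$ may be any compact convex subset of $\mathbb R^q$.

**Lemma 1.** *Let $K$ be a polyhedron of dimension at most $p$, where $p\ge q$, and let $\delta>0$. There exist a polyhedron $K'\subset K$ of dimension at most $\lceil(p+q)/2\rceil-1$ and continuous maps*

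$$g:K\to B,\qquad \pi:\{(z,c)\in K\times B:\ c\ne g(z)\}\to K'$$

*such that $|\pi(z,c)-z|\le\delta$.*

**Proof.** Triangulate $K$ by simplices of diameter at most $\delta$. Pass to the barycentric subdivision, and give the barycentre of each $i$-simplex the colour $i\in\{0,\dots,p\}$. The vertices of each new simplex have different colours. Let $\lambda_i(z)$ be the barycentric coordinate of $z$ at the vertex of colour $i$, or zero if there is no such vertex. These functions are continuous on $K$.

Choose $a_0,\dots,a_p\in\mathbb R^q$ so that any $q+1$ of them are affinely independent, and put

$$\mu_i(z,c)=\lambda_i(z)\,e^{(a_i,c)},\qquad s=\lceil(p+q)/2\rceil+1\le p+1.$$

Let $\theta(z,c)$ be the $s$-th largest of the $\mu_i(z,c)$. Let $Z\subset K\times B$ be the compact set on which $\theta=\max_i\mu_i$.

Suppose $(z,c)$ and $(z,c')$ belong to $Z$. For each of them the maximum is attained on at least $s$ colours. These two sets of colours have at least $2s-p-1\ge q+1$ common elements. For a common colour $i$ we have $\lambda_i(z)>0$, and $e^{(a_i,c-c')}$ equals the ratio of the two maxima. Thus $(a_i,c-c')$ takes one value at $q+1$ affinely independent points, and $c=c'$.

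Hence $Z$ is the graph of a function on a closed subset of $K$. The function is continuous because its graph is compact. Extend it by Tietze's theorem and project onto $B$ to obtain $g$.

If $c\ne g(z)$, then $(z,c)\notin Z$, so the numbers $(\mu_i-\theta)_+$ are not all zero. At most $s-1$ of them are positive, and only at colours with $\lambda_i(z)>0$. Let $\pi(z,c)$ be the point of the simplex containing $z$ whose barycentric coordinates are proportional to these numbers. The definitions agree on common faces, so $\pi$ is continuous. Take the $(s-2)$-skeleton as $K'$. ∎

We now describe the memory. Let the space of reports $\Omega$ be a cube, or the product of a cube and a sphere, of dimension $D\ge1$. Let $c:\Omega\to B$ be continuous. Fix $\delta>0$ and an integer $T$. Each step $t=0,\dots,T-1$ is declared in advance to be a **recording** step or a **reducing** step, by periodic repetition of one of two schedules:

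(A) $L$ recording steps, then one reducing step;

(B) one recording step, then $\lceil\log_2(D+1)\rceil$ reducing steps.

The memory content $z_t$ lies in a polyhedron $K_t\subset\Omega^j$, where $j$ is the number of recording steps before $t$. The set $K_0$ is a point, and

$$\begin{aligned}K_{t+1}&=K_t\times\Omega,& z_{t+1}&=(z_t,\omega_t)&&\text{at a recording step},\\ K_{t+1}&=K_t',& z_{t+1}&=\pi_t(z_t,c(\omega_t))&&\text{at a reducing step}.\end{aligned} \tag{3}$$

Here $K_t',g_t,\pi_t$ are given by Lemma 1, with the values of $p$ indicated in the next proof. A reducing step is used only under the condition

$$|c(\omega_t)-g_t(z_t)|\ge\varepsilon. \tag{4}$$

**Lemma 2.** *Let $N=3LD+2q-3$ for schedule (A), and $N=D+2q-1$ for schedule (B). There exist embeddings $\iota_t:K_t\to\mathbb R^N$ with disjoint images and a continuous map $F:\mathbb R^N\times\Omega\to\mathbb R^N$ such that*

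$$\iota_{t+1}(z_{t+1})=F(\iota_t(z_t),\omega_t)$$

*at every recording step, and at every reducing step satisfying (4). For schedule (B) with $q=1$ and $\Omega=Q\times\{\pm1\}$, one may take $N=d$.*

**Proof.** A polyhedron of dimension at most $p_0$ embeds in $\mathbb R^{2p_0+1}$. Also $\mathbb R\times\Omega$ embeds in $\mathbb R^{D+1}$, so each recording step requires $D$ more coordinates.

For (A), put $p_0=LD+q-2$. If a period begins with dimension at most $p_0$, its polyhedra embed in dimension $2p_0+1+LD=N$. Lemma 1 with $p=p_0+LD\ge q$ returns the dimension to at most $p_0$.

For (B), put $p_0=q-1$. The polyhedra of a period embed in dimension $2p_0+1+D=N$. For $h\ge1$, Lemma 1 turns the dimension bound $p=q-1+h$ into $q-1+\lfloor h/2\rfloor$. Starting from $h=D$, we reach $h=0$ after $\lceil\log_2(D+1)\rceil$ steps. If $q=1$ and $\Omega=Q\times\{\pm1\}$, each period begins with a finite set. Its product with $\Omega$ is a finite disjoint union of cubes, which embeds in $\mathbb R^d$.

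Make the images disjoint by translations. Formulas (3), with the restriction (4), then define $F$ continuously on a compact subset of $\mathbb R^N\times\Omega$. Extend it by Tietze's theorem. ∎

**Proof of Theorem 1.** We first find an optimal rule that is continuous. Put $k=r_\infty+1$. For sequences $h=(\sigma_i,v_i,c_i)_{i\le j}$ define, by the usual backward induction,

$$\Phi_k(h)=\max_{V\in\mathfrak F}\min_{1\le i\le k}(c_i,V(\sigma_i)-v_i),$$

$$\Phi_j(h)=\max_{\sigma\in Q}\min_{v\in B}\max_{c\in S}\Phi_{j+1}(h,\sigma,v,c)\quad(j<k).$$

These functions are continuous. We have $\Phi_0<\varepsilon$, since otherwise $k$ corrections could be forced on every rule. Put $\eta=(\varepsilon-\Phi_0)/(k+2)$.

For given $(h,\sigma)$ consider the set

$$\{v\in B:\ \max_c\Phi_{j+1}(h,\sigma,v,c)<\Phi_j(h)+\eta\}.$$

It is nonempty, and each of its points remains in it under a small change of $(h,\sigma)$. It is convex, because for fixed $c$ the value $\Phi_{j+1}$ is a nonincreasing function of $(c,v)$. A partition of unity therefore selects a point of this set continuously in $(h,\sigma)$.

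Put $\Omega=Q\times S$. Substituting these selections successively, we obtain continuous rules $U_j:\Omega^j\times Q\to B$, $0\le j<k$. For $z=(\omega_1,\dots,\omega_j)$ let

$$m_V(z)=\min_{1\le i\le j}\bigl(c_i,\ V(\sigma_i)-U_{i-1}(\omega_1,\dots,\omega_{i-1},\sigma_i)\bigr),$$

with $m_V=+\infty$ for $j=0$. By construction,

$$m_V(z)\le\Phi_0+k\eta=\varepsilon-2\eta\qquad(z\in\Omega^k,\ V\in\mathfrak F). \tag{5}$$

Take schedule (A) or (B), with $c(\sigma,c)=c$. Let $T$ be the number of steps up to and including the $k$-th recording step. By compactness, choose $\delta$ so that moving $z\in\Omega^j$, $1\le j\le k$, by at most $\delta$ changes every $m_V(z)$ by at most $\eta/T$. Take $F$ from Lemma 2, put $\tau_0=\iota_0(K_0)$, and set

$$G(\iota_t(z),\sigma)=\begin{cases}U_j(z,\sigma)&\text{at a recording step, where }z\in\Omega^j,\\ g_t(z)&\text{at a reducing step.}\end{cases}$$

Extend $G$ continuously with values in $B$.

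Suppose that $T$ corrections occur for some $V$. At each of them, (1) gives

$$\varepsilon\le1-(c_t,v_t)=(c_t,c_t-v_t)\le|c_t-v_t|.$$

Thus (4) holds at the reducing steps, and the brain follows (3). A recording step adds to the minimum defining $m_V$ a term that is at least $\varepsilon$. A reducing step lowers $m_V$ by at most $\eta/T$. Hence $m_V(z_T)\ge\varepsilon-\eta$, which contradicts (5).

So there are at most $T-1$ corrections. This number equals $r_\infty+\lfloor r_\infty/L\rfloor$ for (A), and $(1+\lceil\log_2(d+q)\rceil)r_\infty$ for (B). ∎

Consider now a countable system $\varphi_t(x)<\alpha_t$ in $\mathbb R^n$, whose members may depend on the earlier iterates. Here $d=0$, $q=n$, $\mathfrak F=B$, and the iterate $x_t$ is the control $v_t$.

**Theorem 2.** *Let $n\ge2$ and $0<\varepsilon\le1$. Suppose that the $\varphi_t$ are convex and differentiable, that $|\nabla\varphi_t|\le1$ on $B$, and that $\varphi_t(x_*)\le\alpha_t-\varepsilon$ for some $x_*\in B$ and all $t$. There is a finitely convergent algorithm of the form (2), with $c_t=-\nabla\varphi_t(x_t)/|\nabla\varphi_t(x_t)|$ and $N=5n-6$, that makes at most $5n\ln(2/\varepsilon)$ corrections. With $N=3n-2$, the estimate $3(1+\lceil\log_2n\rceil)\,n\ln(2/\varepsilon)$ can be attained.*

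**Proof.** At a violation, convexity gives $(-\nabla\varphi_t(x_t),x_*-x_t)\ge\varepsilon$, and (1) follows. To estimate $r_\infty$, let $x_t$ be the centre of gravity of the part of $B$ in which $(c_i,x-x_i)\ge0$ for all $i<t$. This set contains the ball $(1-\varepsilon/2)x_*+(\varepsilon/2)B$. A cut through the centre of gravity of a convex body leaves at most the fraction $1-1/e$ of its volume [15]. Hence $r_\infty\le2.5\,n\ln(2/\varepsilon)$. Apply Theorem 1, with $L=1$ in (a). ∎

**Remark.** For the brain of Theorem 1, the maximum of $\min_{t<T}(c_t,V(\sigma_t)-v_t)$ over $\mathfrak F\times\Omega^T$ is strictly less than $\varepsilon$. This persists under small locally uniform changes of $F$ and $G$. So $F$ may be taken to be a polynomial, and $G$ a polynomial followed by projection onto $B$. These maps depend on $\mathfrak F$ and $\varepsilon$. We do not bound their degrees or the precision they need; by [7], the total number of digits in Theorem 2 cannot in general be small.

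**3°.** We turn to lower estimates. Fix a brain, a probability measure on $\mathfrak F$, and $\beta>0$. Suppose that every tactic $\tau$ has a successor $\tau'$ with this property: for all $V$ outside a set of measure at most $\beta$, some report admissible for $V$ at $\tau$ takes the brain to $\tau'$. Starting at $\tau_0$, we obtain one sequence of tactics, independent of $V$. If $t\beta<1$, its first $t$ steps are realized by some $V$. Thus the number of corrections satisfies

$$r\ge\beta^{-1}-1. \tag{6}$$

**Theorem 3.** *Let $q=1$ and $d\ge1$.*

*(a) For every integer $M\ge1$ there is a class of $M$ functions with Lipschitz constant 1 such that, for $\varepsilon=1/(4M)$, we have $r_\infty\le1+\log_2d$, while $r_N\ge M/d-1$ for all $N<d$.*

*(b) Let $N$ be arbitrary and $k=\lfloor N/d\rfloor+1$. For every positive multiple $M$ of $k$ there exist a compact class and $\varepsilon>0$ such that $r_\infty=M$ and $r_N\ge(1+1/k)M$.*

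**Proof.** (a) A continuous map $f:Q\to\mathbb R^N$ with $N<d$ is constant on some connected set that joins two opposite faces of $Q$. Indeed, cover $f(Q)$ by small open sets with multiplicity at most $d$. The components of their preimages cover $Q$ with multiplicity at most $d$. By Lebesgue's covering theorem [12], one of them meets two opposite faces. Let the diameters of the covering sets tend to zero, and take a Hausdorff limit of the closures of these components.

Put $y_j=(j-\frac12)/M$ and

$$V_j(\sigma)=\Bigl(2\varepsilon-\min_{1\le i\le d}|\sigma^{(i)}-y_j|\Bigr)_+,\qquad j=1,\dots,M,$$

where $\sigma^{(i)}$ are the coordinates of $\sigma$. At each point at most $d$ of these functions are nonzero. Use $v=0$ until the first correction, which leaves at most $d$ candidates. Then use a median of the values of the remaining candidates. Each further correction removes at least half of them, so $r_\infty\le1+\log_2d$.

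Now let $N<d$ and fix $\tau$. If $G(\tau,\sigma)\ge\varepsilon$ for some $\sigma$, the report $(\sigma,-1)$ is admissible for all but at most $d$ of the $V_j$. Otherwise $G(\tau,\cdot)<\varepsilon$ everywhere. In this case take a connected set, joining opposite faces, on which $F(\tau,\cdot,+1)$ is constant. For each $j$ it contains a point $\sigma$ with $V_j(\sigma)=2\varepsilon$, and $(\sigma,+1)$ is admissible for $V_j$. Apply (6) with $\beta=d/M$.

(b) For small $\varepsilon$, place in $Q$ cubes $Q_1,\dots,Q_M$ of side $8\varepsilon$ whose closed $2\varepsilon$-neighbourhoods are disjoint. Let the class consist of the functions

$$V_s(\sigma)=\sum_{i=1}^M(2\varepsilon-\|\sigma-s_i\|)_+,\qquad s_i\in Q_i.$$

Outside these neighbourhoods use $v=0$. In the neighbourhood of $Q_i$ use $v=3\varepsilon/4$ until a correction occurs there. It locates $s_i$ to within $\varepsilon/4$, after which further corrections there can be avoided. Hence $r_\infty\le M$.

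In an unused cube one correction can always be forced. Present a point $\sigma'$. If $v<\varepsilon$, take $s_i=\sigma'$ and $c=+1$. Otherwise take $s_i$ at distance at least $2\varepsilon$ from $\sigma'$, and $c=-1$. Thus $r_\infty=M$. Since the side is $8\varepsilon$, this remains possible after the value $V(\sigma)=0$ has been fixed at one point of the cube.

It remains to force $k+1$ corrections, from any tactic, using $k$ unused cubes, say $Q_1,\dots,Q_k$. Consider the report sequences $(s_1,+1),\dots,(s_k,+1)$ with $s_i\in Q_i$.

Suppose that along one of them a control $v\ge\varepsilon$ appears, for the first time at step $i$. At that step give the sign $-1$ instead, fixing the value of $V$ there to be zero. Then force one correction in each of $Q_i,\dots,Q_k$. This makes $k+1$ in all.

Otherwise each sequence is admissible for the corresponding $V_s$. The final tactic is a continuous function on the cube $Q_1\times\dots\times Q_k$, whose dimension is $kd>N$. By the Borsuk–Ulam theorem it takes equal values at two opposite boundary points $s,s'$. For some $i$ we have $V_s(s_i)=2\varepsilon$ and $V_{s'}(s_i)=0$. Presenting $s_i$ forces one more correction for one of these two functions. ∎

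**Theorem 4.** *Let $d=0$, $\mathfrak F=B\subset\mathbb R^n$, $0<\varepsilon\le1$ and $1\le N<n$. Then $r_N\ge3^{-n}\varepsilon^{-(n-N)}-1$.*

**Proof.** Put $k=n-N$. Gromov's waist theorem [14, 16] states that a continuous map $S\to\mathbb R^N$ has a fibre $Z$ with the following property: for every $\theta>0$, the spherical $\theta$-neighbourhood of $Z$ has measure at least that of the $\theta$-neighbourhood of the equator $S\cap\mathbb R^k$. Apply it to $F(\tau,\cdot)$, and let $v=G(\tau)$.

A point $x$ with $|x-v|=\rho\ge\varepsilon$ has an admissible report in $Z$ exactly when $(x-v)/\rho$ lies within the angle $\arccos(\varepsilon/\rho)$ of $Z$. For the equator, this condition says that the projection of $x-v$ onto $\mathbb R^k$ has length at least $\varepsilon$. Integrate over $\rho\le2$. The points of $B$ with no admissible report in $Z$ then have volume at most

$$\operatorname{vol}(\varepsilon B^k\times2B^N)\le(\sqrt2\,\varepsilon)^k(2\sqrt2)^N\operatorname{vol}B\le3^n\varepsilon^k\operatorname{vol}B.$$

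Here $B^k,B^N$ are unit balls, and we used $2^{-1/2}(B^k\times B^N)\subset B$. Apply (6). ∎

These reports come from the linear inequalities $(c_t,x-x_t)>0$, so Theorem 4 applies to the problem of Theorem 2. For fixed $n$, the least dimension allowing a number of corrections logarithmic in $1/\varepsilon$ therefore lies between $n$ and $3n-2$. We have not found its exact value. In particular, the case where the state is the iterate $x_t$ itself remains open.

**4°.** We now consider the robot of [1, Theorem 6], assuming that its sensor set is a cube and its ideal controls are scaled into $B$. It observes an error vector $\gamma_t=\alpha_tAv_t+\beta_t$. The matrix $A$ is known, while $\beta_t$ and $\alpha_t\in(0,\alpha'']$ are not. The goal is $|\gamma_t|^2<\varepsilon_t$, where $\inf\varepsilon_t>0$. The ideal control would give an error of length at most $\rho\sqrt{\varepsilon_t}$, with $\rho<1$. At a violation, therefore,

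$$-\alpha_t\bigl(A^*\gamma_t,\ V(\sigma_t)-v_t\bigr)\ge(1-\rho)\sqrt{\varepsilon_t}\,|\gamma_t|.$$

Hence $c_t=-A^*\gamma_t/|A^*\gamma_t|$ satisfies (1) with $\varepsilon=(1-\rho)\inf\sqrt{\varepsilon_t}/(\alpha''|A|)$, where $|A|$ is the operator norm. The ideal controls have uniformly bounded derivatives, so their closure is compact. Theorem 1 gives a brain of dimension $3d+5q-6$ with at most $2r_\infty$ violations, whatever the required accuracy.

This uses the freedom to change the tactic after each instant. Suppose now that it may change only between games. Let $d\ge1$, and let $\mathfrak L$ be the class of functions $V:Q\to[-1,1]$ with Lipschitz constant 1 in the norm $\|\cdot\|$. Its Kolmogorov widths fall below $\varepsilon$ at a dimension of order $\varepsilon^{-d}$.

A game consists of $\ell$ instants, with arbitrary sensor values $\sigma_i$ and controls $v_i=G_i(\tau,\sigma_i)$, $i=1,\dots,\ell$. It is lost if $|v_i-V(\sigma_i)|\ge\varepsilon$ for some $i$. After a lost game, and only then, $\tau$ is replaced by $F(\tau,\omega)$. The report is the complete record

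$$\omega=(\sigma_i,b_i)_{i\le\ell}\in(Q\times[-1,1])^\ell,\qquad b_i=V(\sigma_i).$$

The maps $F,G_i$ are continuous. Let $R_N$ be the least number of lost games that can be guaranteed on $\mathfrak L$ with $\tau\in\mathbb R^N$.

**Theorem 5.** *Let $0<\varepsilon\le1/4$, $N\ge1$ and $\nu=\min(\ell,\varepsilon^{-d})$. There is a constant $C$, depending only on $d$, such that:*

*(a) if $N\ge C\nu$, then $R_N\le C\varepsilon^{-d}$, which is the optimal order even with unlimited memory;*

*(b) for every $N$,*

$$C^{-1}\Bigl(\frac\nu N+\ln\frac1\varepsilon\Bigr)\le\ln R_N\le C\Bigl(\frac{\varepsilon^{-d}}N+\ln\frac1\varepsilon\Bigr).$$

Thus, up to a logarithmic factor, a number of losses polynomial in $1/\varepsilon$ requires dimension $\nu$: the length of a game or the dimension given by the widths, whichever is smaller. For $\ell\ge\varepsilon^{-d}$ the two estimates in (b) have the same order.

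We use Gromov's decomposition theorem [14], in the form given in [17, Theorem 2.1]. *Let $\Psi$ map the convex bodies with nonempty interior in a ball of $\mathbb R^m$ to $\mathbb R^k$, $1\le k\le m$, continuously in the Hausdorff metric. For every $\delta>0$ the ball can be partitioned into finitely many convex bodies with the same value of $\Psi$, each lying within $\delta$ of a $k$-dimensional affine subspace.*

**Lemma 3.** *Let $m\ge2$, $Y=\{y\in[0,1]^m:\max_iy_i=1\}$, and let $f:Y\to\mathbb R^N$ be continuous. Let $W$ be a uniformly random subset of $\{1,\dots,m\}$. Then $f$ has a fibre that contains a point with support in $W$ with probability at least*

$$1-m\exp\Bigl(-\frac m{300(N+1)}\Bigr).$$

**Proof.** Put $k=N+1$ and $\theta=e^{-m/(300k)}$. We may assume $k\le m/32$, since otherwise $m\theta\ge1$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, conditioned on a centred ball so large that $\mathsf E|\xi_+|^2\ge m/4$. By symmetry we may take $W=\{i:\xi_i>0\}$.

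For a convex body $P$ in the ball, put

$$u_i=\bigl(\theta-\mathsf P(\xi_i\le0\mid\xi\in P)\bigr)_+,\qquad \bar u=\max_iu_i,\qquad \Psi(P)=\bigl(\bar u,\ \bar u\,f(u/\bar u)\bigr),$$

with $\Psi(P)=0$ if $\bar u=0$. Since $f$ is bounded, $\Psi$ is continuous. Take the partition above with $\delta=1/24$.

It suffices to show that $\bar u>0$ for one part. Then $\bar u>0$ for all parts, and their points $u/\bar u$ lie in one fibre of $f$. Given $\xi\in P$, the support of $u$ fails to lie in $W$ with probability at most $m\theta$, as required.

Let $b=\mathsf E(\xi\mid\xi\in P)$. For a Gaussian measure with identity covariance restricted to a convex set, the Brascamp–Lieb inequality [18] bounds the variance of $(a,\xi)$ by $|a|^2$. Exponential tilts of such a measure have the same form. So the logarithm of the moment generating function of $(a,\xi)$ has second derivative at most $|a|^2$, and

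$$\mathsf P\bigl((a,\xi-b)\le-h\mid\xi\in P\bigr)\le e^{-h^2/(2|a|^2)},\qquad h>0, \tag{7}$$

the right side being zero if $a=0$.

Let $\Pi$ be the orthogonal projector onto the direction of the affine subspace belonging to $P$. On $P$ we have $|(I-\Pi)(\xi-b)|\le2\delta$. Hence $\mathsf E(|\xi-b|^2\mid\xi\in P)\le k+4\delta^2\le m/16$. Average the inequality $|\xi_+|^2\le2|b_+|^2+2|\xi-b|^2$ over the partition. It shows that $|b_+|^2\ge m/16$ for some part $P$.

For the coordinate vectors $e_i$ we have $\sum_i|\Pi e_i|^2=k$. So for this part there is an $i$ with

$$(b_i)_+^2\ge\frac m{32k}|\Pi e_i|^2+\frac1{32}.$$

In particular $b_i>4\delta$. On $P$, therefore, $\xi_i\le0$ implies $(\Pi e_i,\xi-b)\le-b_i/2$. By (7), this has conditional probability at most $e^{-m/(256k)}<\theta$. Hence $u_i>0$. ∎

**Proof of Theorem 5.** *Lower estimate.* Place in $Q$ cubes of side $2\varepsilon$ with disjoint interiors and centres $s_1,\dots,s_M$, where $M=\lfloor1/(2\varepsilon)\rfloor^d\ge2$. The functions

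$$V_x(\sigma)=\sum_{i=1}^Mx_i(\varepsilon-\|\sigma-s_i\|)_+,\qquad x\in\{\pm1\}^M,$$

belong to $\mathfrak L$. Devoting one game to each centre forces $M$ losses on any deterministic rule. Thus $R_N\ge M$, and the order in (a) cannot be improved. This also proves the lower estimate in (b) for $\ell=1$.

For $\ell\ge2$ put $m=\min(\ell,M)$. Given $\tau$, choose signs $w_i$ with $w_iG_i(\tau,s_i)\le0$, $i\le m$. For $y\in Y$, let $\omega(y)$ be the report with

$$\sigma_i=s_i+(1-y_i)\varepsilon e_1,\qquad b_i=w_iy_i\varepsilon\qquad(i\le m),$$

in which the first pair is repeated at the remaining instants. It is a true record for $V_x$ whenever the support of $y$ lies in $W=\{i\le m:x_i=w_i\}$. The game is lost, because some $y_i=1$.

Apply Lemma 3 to $y\mapsto F(\tau,\omega(y))$, and then the argument for (6) with $x$ uniformly distributed. We obtain

$$m(R_N+1)\ge e^{m/(300(N+1))}.$$

Together with $R_N\ge M\ge m\ge4^{-d}\nu$, this gives the lower estimate in (b).

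*Assertion (a).* For a list of pairs $(s_j,b_j)$ put

$$H(\sigma)=\max\Bigl(-1,\ \max_j(b_j-\|\sigma-s_j\|)\Bigr).$$

Suppose first that $\ell\le\varepsilon^{-d}$. Apply Lemma 2 with

$$\Omega=(Q\times[-1,1])^\ell,\qquad q=\ell,\qquad B=[-1,1]^\ell,\qquad c(\omega)=(b_1,\dots,b_\ell).$$

Use schedule (A) with $L=1$, $T=2\lfloor(1+3/\varepsilon)^d\rfloor+1$ and $\delta=\varepsilon/(8T)$. The dimension is less than $(3d+5)\ell$. At a reducing step use the coordinates of $g_t(z)$ as the $\ell$ controls; a lost game then implies (4). At a recording step use the control $H$ built from the stored pairs. Extend these controls continuously to all tactics.

Each stored pair has moved by at most $\varepsilon/8$. So $H$ differs by at most $\varepsilon/4$ from the function $H^0$ built from the original pairs. For each original sensor value $s_j$,

$$V(\sigma)-2\|\sigma-s_j\|\le H^0(\sigma)\le V(\sigma).$$

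Every game lost at a recording step therefore contains a sensor value at distance more than $\varepsilon/3$ from all those recorded earlier. There are at most $(1+3/\varepsilon)^d$ such games, so fewer than $T$ games are lost.

If $\ell>\varepsilon^{-d}$, fix an $\varepsilon/8$-net $\{s_j\}$ of $Q$ with $O(\varepsilon^{-d})$ points. Use $H$ built from the pairs $(s_j,\tau^{(j)})$, where initially $\tau^{(j)}=-1$. After a lost game replace $\tau^{(j)}$ by

$$\max\Bigl(\tau^{(j)},\ \max_i(b_i-\|\sigma_i-s_j\|)\Bigr).$$

Then $H\le V$ always. After an error within $\varepsilon/8$ of $s_j$, we have $\tau^{(j)}\ge V(s_j)-\varepsilon/4$. From then on $H\ge V-\varepsilon/2$ in that neighbourhood. So each point of the net accounts for at most one loss.

*Upper estimate in (b).* Let $n$ be the largest integer with $n^d\le N$ and $n\le1/\varepsilon$. Take a continuous partition of unity $\chi_j$, $j\le n^d$, on $Q$, with each $\chi_j$ supported in a cube of side $2/n$. On the support of $\chi_j$, the class $\mathfrak L$ has an $\varepsilon/2$-net of $E$ of its members, where $\ln E=O((n\varepsilon)^{-d}+\ln(1/\varepsilon))$ [19].

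Let $H_j(a,\cdot)$ equal the $i$-th member of this net for $a\in[2i-2,2i-1]$. Interpolate linearly between these intervals, and continue constantly outside them. Use the control $\sum_j\chi_j(\sigma)H_j(\tau^{(j)},\sigma)$, starting from $\tau=0$. After a lost game increase $\tau^{(j)}$ by

$$\tfrac12\max_i\chi_j(\sigma_i)\bigl(|H_j(\tau^{(j)},\sigma_i)-b_i|-\varepsilon/2\bigr)_+.$$

This increment is at most 1. It vanishes on the unit interval assigned to a member of the net that approximates $V$. Hence $\tau^{(j)}$ never passes that interval, and $\tau^{(j)}\le2E$. Each lost game increases $\sum_j\tau^{(j)}$ by at least $\varepsilon/4$. Therefore $R_N\le8En^d/\varepsilon$, which gives the required estimate. ∎
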